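# THE EFFECTIVE SIZE OF A SAMPLE OF $n!$ PERMUTED ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing $n$ i.i.d. random maps in every possible order gives a sample of $n!$ points. We ask how many independent observations it is worth. For maps of a standard Borel space started from a nondegenerate invariant law $\pi$, with accuracy measured in the worst case over $L^2(\pi)$, there are only three answers: exactly one, asymptotically a constant times $n$, or at least exponentially many.

For chains converging in total variation, in particular Doeblin chains, we find the limiting form of the sample from every starting point. The only obstruction to equidistribution is a factor on which the maps act as translations of a compact abelian group.

*Mathematics Subject Classification.* 60J05, 60F20, 65C05.

*Key words and phrases.* Perfect sampling; Iterated function systems; Exchangeable events; U-statistics.

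## 1. INTRODUCTION

The algorithm of Propp and Wilson [12] spends a whole sequence of random maps on one exact sample point. Athreya and Stenflo [2], extending a construction of Murdoch and Green [10], observed that for a Doeblin chain the same random numbers can be reused in every order. This gives $N!$ points from $N$ steps. They proposed the average over these points as an estimator. Its accuracy does not seem to have been studied.

Let $X$ and $S$ be standard Borel spaces, let $\mu$ be a probability measure on $S$, and let $(s,x)\mapsto f_s(x)\in X$ be jointly measurable. This iterated function system (IFS) represents the transition probability $\mathbf Q(x,A)=\mu\{s:f_s(x)\in A\}$. Throughout, $\pi$ is an invariant probability measure for $\mathbf Q$ that is not a point mass. For $U_1,U_2,\dots$ independent with law $\mu$, put
$$L_n^xV=\frac1{n!}\sum_\sigma V\big(f_{U_{\sigma(1)}}\circ\cdots\circ f_{U_{\sigma(n)}}(x)\big),\tag{1}$$
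where $\sigma$ runs over the permutations of $\{1,\dots,n\}$.

The estimator of [2] has this form. Let $\mathbf P=(1-\alpha)\mathbf Q+\alpha\nu$, and let $s\mapsto g_s$ carry $\mu$ to $\nu$. Adjoin a state $\partial$ with $f_s(\partial)=g_s$. If $N$ is independent and geometric$(\alpha)$, then
$$\hat\lambda=L_N^\partial V\tag{2}$$
is unbiased for the stationary mean of $V$ under $\mathbf P$ ([2], Theorem 2 and Remark 12).

We first keep $n$ fixed. Write $L_nV=L_n^\xi V$, where $\xi$ has law $\pi$ and is independent of the $U_i$. Define the mean square error and the *effective size* by
$$e_n(V)=E|L_nV-\pi(V)|^2,\qquad \frac1{W_n}=\sup\{e_n(V):\operatorname{Var}_\pi V=1\}.$$
By this measure, $M$ independent observations from $\pi$ have effective size $M$.

The effective size depends on the maps, not just on $\mathbf Q$. On the circle, the maps $f_s(x)=s+bx$ with $s$ uniform represent the same kernel for every integer $b$. For $b=1,0,-1,2$ their effective sizes are respectively
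$$1,\qquad n,\qquad \binom n{\lfloor n/2\rfloor},\qquad n!.\tag{3}$$

Our first aim is to show that for every IFS, $W_n$ is identically $1$, asymptotically linear, or at least exponential. Growth like $\sqrt n$ or $n^2$ is impossible.

Our second aim is to decide when (1) converges to $\pi(V)$. Here we assume
$$(H):\qquad \beta_n(x):=\|\mathbf Q^n(x,\cdot)-\pi\|\to0\quad\text{for every }x\in X,$$
where the norm is the total mass of the variation. We call $\mathbf Q$ *Doeblin* if some power of it dominates a fixed nonzero measure at every $x$. In that case $\sup_x\beta_n(x)$ decays exponentially (see [2]). Under $(H)$ we show that the system has a largest compact abelian group factor and that the sample becomes equidistributed along its fibres. The main step is an extension of the Hewitt–Savage law to chains whose state need not be a function of the noise.

Section 2 contains the estimates for symmetrized iterates. Section 3 treats the effective size and the rates for a single function $V$. Section 4 identifies the limit of the sample, classifies finite systems, and finds the variance of (2) as $\alpha\to0$ with $\mathbf Q$ fixed. Examples are collected in Section 5.

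## 2. PERMUTED ITERATION OF I.I.D. RANDOM MAPS

The average (1) is a U-statistic whose order equals the number of observations. U-statistics of unbounded order were studied by Frees [5]. Schick and Wefelmeyer [14] used them to estimate stationary means of linear processes from the innovations, and this is the closest precedent we know for the first-order term (7) below. U-statistics of growing order in the driving noise of a Markov chain also appear in [15]. As is usual in that literature, we use Hoeffding's decomposition [9]. For Theorem 1, however, no contraction or loss of memory will be assumed. The required decay comes from the submultiplicativity in Proposition 1.

**2.1. Symmetrization.** For $v\in S^n$ write $f_v=f_{v_1}\circ\cdots\circ f_{v_n}$, and let $vw$ denote concatenation. Let $\Pi_n$ be the operator that averages a function over all permutations of $v_1,\dots,v_n$. It is an orthogonal projection. Functions of fewer variables are regarded as functions of the first ones. Norms of functions are $L^2$ norms unless indicated, and $L_0^2$ denotes the functions of mean zero.

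We view $L_nV$ as the function $L_nV(v;x)=\Pi_n[V(f_vx)]$ in $L^2(\mu^n\otimes\pi)$, and split it as
$$A_nV(v)=\int L_nV(v;x)\,\pi(dx),\qquad B_nV=L_nV-A_nV.$$
Thus $B_nV$ measures how much the sample remembers of its starting point.

**Proposition 1.** *For $V\in L^2(\pi)$, $v\in S^n$ and $w\in S^k$,*
$$L_{n+k}V(vw;x)=\Pi_{n+k}\big[L_nV(v;f_wx)\big].\tag{4}$$
*Moreover $\|\mathbf Q^nV-\pi(V)\|\le\|B_nV\|$, and the operator norms satisfy*
$$\|B_n\|^2\le 1/W_n\le1,\qquad \|B_{n+k}\|\le\|B_n\|\,\|B_k\|.\tag{5}$$

*Proof.* Averaging first over a subgroup does not change the average over all permutations. This gives (4). It also allows the bracket in (4) to be replaced by $L_k(L_nV(v;\cdot))(w;x)$. Subtracting the $\pi$-average in $x$, and using that $B_k$ annihilates constants, we get
$$B_{n+k}V(vw;x)=\Pi_{n+k}\big[B_k(B_nV(v;\cdot))(w;x)\big].$$
This proves submultiplicativity.

By invariance of $\pi$, the map $V\mapsto V(f_vx)$ is an isometry. Hence
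$$\|A_nV-\pi(V)\|^2+\|B_nV\|^2=e_n(V)\le\operatorname{Var}_\pi V,$$
which gives the rest of (5). Finally, the integral of $B_nV$ over $v$ is $\mathbf Q^nV-\pi(V)$. □

**2.2. An expansion.** A symmetric function $h\in L^2(\mu^k)$ is *canonical* if its integral in any one variable vanishes. Then $\|\Pi_nh\|^2=\|h\|^2/\binom nk$ for $n\ge k$, and canonical functions of different orders have orthogonal images under $\Pi_n$. Consider the condition
$$(G):\qquad \|B_nV\|\le C\rho^n\quad\text{for all }n\ge0,\ \text{ where }0<\rho<1.$$

**Proposition 2.** *Let $V\in L_0^2(\pi)$ satisfy $(G)$. There are canonical functions $h_k\in L^2(\mu^k)$, $k\geq 1$, such that for $n\ge K\ge1$,*
$$\Big\|L_nV-\sum_{k=1}^K\Pi_nh_k\Big\|\le C\,c(K,\rho)\,n^{-(K+1)/2}.\tag{6}$$
*The first of them is*
$$h_1(s)=\pi(\hat V\circ f_s),\qquad \hat V=\sum_{i\ge0}\mathbf Q^iV.\tag{7}$$
*If all the $h_k$ vanish, then $\|L_nV\|$ decays exponentially.*

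*Proof.* Write $A_j=A_jV$, so that $A_0=0$, and put $\Delta_j=A_j-\Pi_jA_{j-1}$. Each $\Delta_j$ is symmetric with mean zero, and $A_n=\sum_{j=1}^n\Pi_n\Delta_j$. By (4),
$$\Delta_j=\Pi_j\Big[\int B_{j-1}V(v_1,\dots,v_{j-1};f_{v_j}x)\,\pi(dx)\Big].$$
Jensen's inequality and invariance of $\pi$ give $\|\Delta_j\|\le C\rho^{j-1}$.

Hoeffding's decomposition provides canonical functions $\Delta_{jk}$ with
$$\Delta_j(v)=\sum_{k=1}^j\sum_{I\subset\{1,\dots,j\},\,|I|=k}\Delta_{jk}(v_I),\qquad \|\Delta_j\|^2=\sum_{k=1}^j\binom jk\|\Delta_{jk}\|^2.$$
Define
$$h_k=\sum_{j\ge k}\binom jk\Delta_{jk}.$$
The series converges, since its $j$th term has norm at most $\binom jk^{1/2}C\rho^{j-1}$.

We have $\Pi_n\Delta_j=\sum_k\binom jk\Pi_n\Delta_{jk}$, and $\binom jk/\binom nk\le(j/n)^k$ for $j\le n$. So the sum of the terms with $k>K$ has norm at most $(j/n)^{(K+1)/2}\|\Delta_j\|$. It follows that
$$\Big\|A_n-\sum_{k=1}^K\Pi_nh_k\Big\|\le C\sum_{j=K+1}^n\Big(\frac jn\Big)^{\frac{K+1}2}\rho^{j-1}+C\sum_{k=1}^K\sum_{j>n}\binom jk^{1/2}\rho^{j-1}.\tag{8}$$
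Together with $\|L_nV-A_n\|\le C\rho^n$, this proves (6).

Suppose that all $h_k$ vanish. Choose $t\in(0,1)$ with $\rho_1=\rho\sqrt{1+t}<1$, and then $\varepsilon\in(0,1)$ with $t^{-\varepsilon/2}\rho_1<1$. Take $K=\lfloor\varepsilon n\rfloor$ in (8). The first sum is $O(\rho^{\varepsilon n})$. Since $\binom jk\le(1+t)^jt^{-k}$, the second is $O(n\,t^{-\varepsilon n/2}\rho_1^n)$. Both decay exponentially.

Finally,
$$\sum_{j=1}^nj\Delta_{j1}(s)=nE[A_n\mid U_1=s]=\sum_{i=1}^nE\big[V(f_{U_1}\circ\cdots\circ f_{U_n}(\xi))\mid U_i=s\big].$$
The $i$th term on the right is $\pi((\mathbf Q^{i-1}V)\circ f_s)$. The series for $\hat V$ converges by Proposition 1, and (7) follows. □

## 3. THE EFFECTIVE SAMPLE SIZE

Define $D:L_0^2(\pi)\to L^2(\mu)$ by $DV(s)=\pi(V\circ f_s)$. Testing on a countable generating algebra shows that $D=0$ if and only if $f_s$ preserves $\pi$ for $\mu$-almost every $s$.

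**Theorem 1.** *For every IFS and every invariant law $\pi$ that is not a point mass, exactly one of the following holds.*

*(i) $W_n=1$ for all $n$.*

*(ii) $I-\mathbf Q$ is invertible on $L_0^2(\pi)$, $D\ne0$, and*
$$\frac{W_n}n\to\|D(I-\mathbf Q)^{-1}\|^{-2}\in(0,\infty).$$

*(iii) Almost every $f_s$ preserves $\pi$, and*
$$W_n^{1/n}\to\sup_kW_k^{1/k}\in(1,\infty].$$

**Remark 1.** If $\pi$ has no atoms then $W_n\le n!$, so the last value in (3) is optimal. Indeed, divide $X$ into $l$ sets of equal measure, and let $V$ take independent random signs on them. Averaged over the signs, $E(L_nV)^2$ is the probability that two independently chosen members of the sample lie in the same set. This is at least $1/n!$. The average of $\pi(V)^2$ is $1/l$. Hence $1/W_n\ge1/n!-1/l$ for every $l$.

*Proof of Theorem 1.* Suppose that (i) fails. By (5), $\|B_k\|<1$ for some $k$, and therefore $\|B_n\|\le C\rho^n$ for some $C$ and $\rho<1$. Thus $(G)$ holds with the same constants for all unit vectors of $L_0^2(\pi)$. By Proposition 1, $I-\mathbf Q$ is invertible on this space. Now (6) with $K=1$ and (7) give
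$$e_n(V)^{1/2}=n^{-1/2}\|D(I-\mathbf Q)^{-1}V\|+O(1/n),$$
uniformly over these unit vectors. If $D\ne0$, taking the supremum gives (ii).

If $D=0$, almost every $f_v$ preserves $\pi$, so $A_n$ vanishes on $L_0^2(\pi)$. Then $W_n=\|B_n\|^{-2}$, which is supermultiplicative by (5). Fekete's lemma gives (iii). □

For a single function $V$, further rates appear. We use the following theorem of Rubin and Vitale [13], in the form given by Dynkin and Mandelbaum [4]. If $h\in L^2(\mu^k)$ is real and canonical, then $n^{k/2}\Pi_nh$ converges in distribution to the multiple Wiener–Itô integral $I_k(h)$, normalized so that $EI_k(h)^2=k!\|h\|^2$.

**Theorem 2.** *Let $V\in L_0^2(\pi)$ be real and satisfy $(G)$. Either all $h_k$ vanish and $E(L_nV)^2$ decays exponentially, or, for the least $k$ with $h_k\ne0$,*
$$n^kE(L_nV)^2\to k!\,\|h_k\|^2,\qquad n^{k/2}L_nV\to I_k(h_k)\ \text{ in distribution}.$$
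*If in addition $V$ is bounded and $\mathbf Q$ is Doeblin, the same conclusions hold for $L_n^xV$, for every $x$.*

**Remark 2.** Condition $(G)$ holds for every $V\in L^2(\pi)$ in cases (ii) and (iii) of Theorem 1. It also holds for every bounded $V$ if, for some $n_0$, the map $f_v$ is constant on a set of words $v\in S^{n_0}$ of positive measure. This is condition $(B)$ of [2], which characterizes success of the Propp–Wilson algorithm. Indeed, $B_nV=\Pi_n[V(f_vx)-\pi(V\circ f_v)]$, and the bracket vanishes as soon as one block of $v$ gives a constant map.

**Remark 3.** Under $(G)$, the ordinary time average of $V$ along the stationary chain has asymptotic variance $E(\hat V(f_{U_1}\xi)-\mathbf Q\hat V(\xi))^2$. Conditioning on $U_1$ shows that this is at least $\|h_1\|^2$. So under $(G)$ the permuted average is asymptotically no worse than the time average. Without $(G)$ it can be inconsistent (Example 2).

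*Proof of Theorem 2.* The assertions about $L_nV$ follow from Proposition 2 with $K=k$ and the limit theorem just quoted.

For bounded $V$, formula (4) holds at every $x$. Thus, with $w\in S^l$,
$$L_{n+l}^xV-\Pi_{n+l}A_nV=\Pi_{n+l}\big[B_nV(v;f_wx)\big].$$
The right side has squared norm at most $\|B_nV\|^2+4\|V\|_\infty^2\beta_l(x)$. Its $\pi$-average in $x$ is $A_{n+l}V-\Pi_{n+l}A_nV$, which has norm at most $\|B_nV\|$. Taking $l=n$ or $l=n+1$, we find for Doeblin $\mathbf Q$ that
$$\sup_x\|L_n^xV-A_nV\|\ \text{ decays exponentially}.\tag{9}$$
The same is true of $\|L_nV-A_nV\|$, so the conclusions carry over. □

## 4. PERMUTED SAMPLES FOR DOEBLIN CHAINS

Throughout this section we assume $(H)$.

The Hewitt–Savage law [8] says that exchangeable events of an i.i.d. sequence are trivial. Versions for recurrent Markov chains and for subshifts, on finite or countable alphabets, are due to Blackwell and Freedman [3], Petersen and Schmidt [11], and Aaronson, Nakada and Sarig [1]. Here the noise is permuted and the states are then recomputed. When $X$ and $S$ are finite, this amounts to conditioning on letter counts. That case can be approached through local limit theorems, and (10) below is the familiar obstruction to aperiodicity there (see Guivarc'h and Hardy [6]). For general $X$ and $S$ there is no finite vector of counts, and we argue differently.

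**4.1. Exchangeable events.** An *eigenfunction* is a measurable $\varphi:X\to\mathbb C$ with $|\varphi|=1$ such that, for some measurable $\chi$ on $S$,
$$\varphi(f_sx)=\chi(s)\varphi(x)\qquad\mu\otimes\pi\text{-a.e.}\tag{10}$$
The next construction follows Halmos and von Neumann [7].

**Proposition 3.** *There are a compact metrizable abelian group $\mathbb G$ and measurable maps $\theta:X\to\mathbb G$, $a:S\to\mathbb G$ such that $\theta$ carries $\pi$ to Haar measure and*
$$\theta(f_sx)=a(s)+\theta(x)\qquad\mu\otimes\pi\text{-a.e.}\tag{11}$$
*Up to constant factors and null sets, the eigenfunctions are exactly the functions $\gamma\circ\theta$, where $\gamma$ is a character of $\mathbb G$.*

*Proof.* The eigenfunctions, modulo null sets, form a group. From (10), $\mathbf Q\varphi=\mu(\chi)\varphi$. If $\pi(\varphi)\ne0$ then $\mu(\chi)=1$, and $(H)$ makes $\varphi$ constant. Applying this to quotients, we see that two eigenfunctions are proportional or orthogonal. So the group $\Gamma$ of eigenfunctions modulo constants is countable.

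Because the circle group is divisible, we can choose representatives with $\varphi_{\gamma\gamma'}=\varphi_\gamma\varphi_{\gamma'}$ a.e. The corresponding $\chi_\gamma$ are then multiplicative too. Let $\mathbb G$ be the dual of $\Gamma$. Outside null sets put $\theta(x)=(\varphi_\gamma(x))_\gamma$ and $a(s)=(\chi_\gamma(s))_\gamma$, and on these null sets use the value $0$. Then (11) holds. Nontrivial characters integrate to zero under the law of $\theta$, which is therefore Haar measure. □

Let $\Omega$ be the space of histories
$$\omega=(x_0,u_1,x_1,u_2,x_2,\dots),\qquad x_{n-1}=f_{u_n}(x_n).$$
Give it the law $P$ under which $(u_1,\dots,u_n,x_n)$ has distribution $\mu^n\otimes\pi$ for every $n$. These distributions are consistent because $\pi$ is invariant.

For $v\in S^n$, let $v\omega$ be the history obtained by applying $f_{v_n},\dots,f_{v_1}$ in turn after $\omega$. Its present state is $f_v(x_0)$. The map $(v,\omega)\mapsto v\omega$ is a bijection carrying $\mu^n\otimes P$ to $P$. Finite permutations therefore act on $\Omega$, preserving $P$, by permuting the letters of $v$ in $v\omega$. Let $\mathcal E$ be the space of functions in complex $L^2(P)$ that are invariant under this action.

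**Theorem 3.** *Under $(H)$, the space $\mathcal E$ consists exactly of the square integrable functions of $\theta(x_0)$.*

**Remark 4.** If $x_0$ is a function of $u_1,u_2,\dots$, this reduces to the Hewitt–Savage law. Step 2 below adapts the classical Hilbert–Schmidt argument separating discrete spectrum from weak mixing. Step 3 is where convergence in total variation is essential; see Example 5.

*Proof of Theorem 3.* By (11), $\theta(x_0)=a(u_1)+\dots+a(u_n)+\theta(x_n)$, so functions of $\theta(x_0)$ belong to $\mathcal E$. For the converse we may truncate and subtract a conditional expectation. It thus suffices to prove that $F=0$ whenever $F\in\mathcal E$ is real, $|F|\le1$, and $F$ is orthogonal to all functions of $\theta(x_0)$. For any function $Z$ on $\Omega$ write $Z_v(\omega)=Z(v\omega)$.

*Step 1: commuting isometries.* If $Z$ is integrable and permutation invariant, and $b$ is bounded, then
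$$E[Zb(u_1)]=E\Big[Z\,\frac1n\sum_{i\le n}b(u_i)\Big]\to E[Z]\,\mu(b).$$
Hence $E[Z_s]=E[Z]$ for almost every $s$. Applied to products, this gives $\langle Z_s,Z'_s\rangle=\langle Z,Z'\rangle$ for almost every $s$ when $Z,Z'\in\mathcal E$. Also $Z_s\in\mathcal E$ for almost every $s$, by invariance under permutations fixing the first letter.

Using a countable orthonormal basis of $\mathcal E$, we obtain a measurable family of isometries $R_s:\mathcal E\to\mathcal E$ such that, for each $Z\in\mathcal E$, $R_sZ=Z_s$ for almost every $s$. Then $Z_v=R_{v_n}\cdots R_{v_1}Z$ for almost every $v$. Since $Z(st\omega)=Z(ts\omega)$, the operators $R_s$ and $R_t$ commute for almost every $(s,t)$.

Suppose that $0\ne\psi\in\mathcal E$ satisfies $R_s\psi=\chi(s)\psi$ for almost every $s$. Then $|\chi|=1$ and $\psi(v\omega)=\chi(v_1)\cdots\chi(v_n)\psi(\omega)$. Consequently
$$\big\|\psi-E[\psi\mid x_0]\big\|=\big\|\psi-E[\psi\mid u_1,\dots,u_n,x_n]\big\|.$$
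The right side tends to zero, since the conditioning $\sigma$-fields increase to the full one. So $\psi=\varphi(x_0)$, where $\varphi$ satisfies (10). By $(H)$, $|\varphi|$ is constant. By Proposition 3, every such joint eigenvector $\psi$ is therefore orthogonal to $F$. Since the $R_s$ are isometries, $\psi$ is also orthogonal to $F_v$ for almost every $v$.

*Step 2: weak convergence.* On the Hilbert space of Hilbert–Schmidt operators on $\mathcal E$, consider the contraction
$$\Phi(T)=\int R_sTR_s^*\,\mu(ds).$$
Let $T_0=\langle\cdot,F\rangle F$. By the mean ergodic theorem, $J^{-1}\sum_{n=1}^J\Phi^n(T_0)$ converges to a positive operator $T$ with $\Phi(T)=T$. Thus, for $Z\in\mathcal E$,
$$\langle TZ,Z\rangle=\lim_{J\to\infty}\frac1J\sum_{n=1}^J\int|\langle F_v,Z\rangle|^2\,\mu^n(dv).\tag{12}$$
Every $R_sTR_s^*$ has the same Hilbert–Schmidt norm as $T$. Strict convexity gives $R_sTR_s^*=T$, and hence $R_sT=TR_s$, for almost every $s$.

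If $T\ne0$, it has a finite-dimensional eigenspace with a positive eigenvalue. Almost every $R_s$ restricts to a unitary operator there, and the unitaries in the support of the law of this restriction commute. They have a joint eigenvector $\psi$. Step 1 and (12) give $\langle T\psi,\psi\rangle=0$, a contradiction. So $T=0$. Since $F_v\in\mathcal E$, the limit in (12) is zero for every $Z\in L^2(P)$.

Put
$$M_n(v,y)=E[F\mid(u_1,\dots,u_n)=v,\ x_n=y],$$
choosing versions with $|M_n|\le1$. Taking $Z=b(x_0)$, we have proved that
$$\frac1J\sum_{n=1}^J\int|\langle M_n(v,\cdot),b\rangle_\pi|\,\mu^n(dv)\to0\qquad\text{for every }b\in L^2(\pi).\tag{13}$$

*Step 3: exchanging two blocks.* Let $\varepsilon_n=\|F-M_n(u_1,\dots,u_n,x_n)\|$ and $\beta_n=\int\beta_n(x)\pi(dx)$. Both tend to zero.

Take independent $v\sim\mu^n$, $w\sim\mu^k$ and $\omega\sim P$, and write $x=x_0(\omega)$. The random variable $F(vw\omega)=F(wv\omega)$ is within $\varepsilon_n$ of $M_n(v,f_wx)$ in $L^2$, and within $\varepsilon_k$ of $M_k(w,f_vx)$. Therefore
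$$\|F\|^2\le E\big[M_n(v,f_wx)\,M_k(w,f_vx)\big]+\varepsilon_n+\varepsilon_k.\tag{14}$$
Let $\Lambda(dw\mid x,z)$ be a regular conditional law of $w$ given $x$ and $f_wx=z$, and set
$$\Psi(x,y,z)=\int M_k(w,y)\,\Lambda(dw\mid x,z).$$
Then $|\Psi|\le1$, and $\Psi$ depends on $k$ but not on $n$. Since $v$ is independent of $(x,w)$, the expectation in (14) equals
$$E\int M_n(v,z)\,\Psi(x,f_vx,z)\,\mathbf Q^k(x,dz)\ \le\ E\big\langle M_n(v,\cdot),\Psi(x,f_vx,\cdot)\big\rangle_\pi+\beta_k.$$

Let $(b_i)$ be an orthonormal basis of $L^2(\pi)$. Let $\eta_l(x,y)\le1$ be the distance from $\Psi(x,y,\cdot)$ to the span of $b_1,\dots,b_l$. The law of $(x,f_vx)$ is within $\beta_n$ of $\pi\otimes\pi$, so
$$\|F\|^2\le\sum_{i=1}^lE|\langle M_n(v,\cdot),b_i\rangle_\pi|+\iint\eta_l\,d\pi\,d\pi+\beta_n+\beta_k+\varepsilon_n+\varepsilon_k.$$
Average over $n\le J$ and let $J\to\infty$, using (13). Then let $l$ exhaust the basis, so that $\eta_l\downarrow0$. This leaves $\|F\|^2\le\beta_k+\varepsilon_k$ for every $k$. Hence $F=0$. □

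**4.2. The limit of the sample.** Put $Y_n=a(U_1)+\dots+a(U_n)$. For bounded measurable $V$, let $V^{\mathbb G}(t)$ be a bounded version of $E_\pi[V\mid\theta=t]$.

**Theorem 4.** *Assume $(H)$. For each $x\in X$ there is a probability measure $\kappa_x$ on $\mathbb G$, equal to $\delta_{\theta(x)}$ for $\pi$-almost every $x$, such that for every bounded measurable $V$,*
$$L_n^xV-\int V^{\mathbb G}(Y_n+t)\,\kappa_x(dt)\to0\quad\text{in }L^2.\tag{15}$$
*Moreover*
$$E|L_n^xV-\pi(V)|^2\to\sum_{\gamma\ne1}|\langle V,\gamma\circ\theta\rangle_\pi|^2\,|\kappa_x(\gamma)|^2,\tag{16}$$
*where the sum is over the nontrivial characters of $\mathbb G$. In particular, $L_n^xV\to\pi(V)$ in $L^2$ for all $x$ and all bounded $V$ if and only if every eigenfunction is $\pi$-a.e. constant.*

*Proof.* Write $a(v)=\sum_ia(v_i)$. Let $X_0$ be the set of $y$ such that, for every $n$, $\theta(f_vy)=a(v)+\theta(y)$ for almost every $v\in S^n$. By (11), $\pi(X_0)=1$. Applying $(H)$ at one point of $X_0$ shows that the law of $Y_n$ tends to Haar measure in total variation.

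Fix $x$, and put $\tau(w)=\theta(f_wx)-a(w)$. For $w\sim\mu^k$, the point $f_wx$ lies outside $X_0$ with probability at most $\beta_k(x)$. Thus, for an independent random word $v$ of any length,
$$P\big(\tau(vw)\ne\tau(w)\big)\le\beta_k(x).\tag{17}$$
The laws $\kappa_x^k$ of $\tau(w)$ therefore converge in total variation. Call the limit $\kappa_x$. It equals $\delta_{\theta(x)}$ for $x\in X_0$.

Let $V_0=V-V^{\mathbb G}\circ\theta$. On $L^2(P)$, the averages over permutations of the first $n$ letters are decreasing orthogonal projections. They converge strongly to the projection onto $\mathcal E$. The $n$th one sends $V_0(x_0)$ to $L_nV_0(u_1,\dots,u_n;x_n)$. By Theorem 3, $\|L_nV_0\|\to0$. By (4),
$$\|L_{n+k}^xV_0\|^2\le\|L_nV_0\|^2+\|V_0\|_\infty^2\beta_k(x),$$
so $L_n^xV_0\to0$ as well.

It remains to prove (15) for $V=b\circ\theta$ with $b$ bounded. By Jensen's inequality, $(H)$, and the convergence of the law of $Y_n$, each of the two terms in (15) has limiting upper norm at most $\|b\|_{L^2(\mathbb G)}$. By approximation we may therefore take $b$ to be a character $\gamma$. Let $w$ consist of the last $k$ of $U_1,\dots,U_n$. Since $Y_n$ is symmetric, (17) gives
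$$\big\|L_n^x(\gamma\circ\theta)-\gamma(Y_n)\,\Pi_n[\gamma(\tau(w))]\big\|\le2\beta_k(x)^{1/2}.$$
The U-statistic $\Pi_n[\gamma(\tau(w))]$ has mean $\kappa_x^k(\gamma)$ and variance at most $k/n$. Letting $n\to\infty$ and then $k\to\infty$ proves (15).

Convergence of the law of $Y_n$ and Parseval's identity give (16). For the last assertion, the sum in (16) is empty if $\mathbb G$ is trivial. Otherwise it equals $1$ for $x\in X_0$ and $V=\gamma\circ\theta$ with $\gamma\ne1$. □

**Corollary 1.** *Let $\mathbf Q$ be irreducible and aperiodic on $m\ge2$ states, and discard maps of probability zero.*

*(a) $W_n\equiv1$ if and only if there is a nonconstant eigenfunction.*

*(b) Case (iii) of Theorem 1 holds if and only if the maps are permutations and the group they generate has a transitive commutator subgroup.*

*(c) In all remaining cases $W_n$ is asymptotically linear.*

*(d) If there is no nonconstant eigenfunction, then for each real $V$ the error $e_n(V)$ either decays exponentially or is asymptotic to $cn^{-k}$, with $c>0$ and $k\in\{1,\dots,m-1\}$.*

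*Proof.* A nonconstant eigenfunction has $\pi(\varphi)=0$ and $|L_n\varphi|=1$, so $W_n\equiv1$. If there is none, Theorem 4 gives $e_n(V)\to0$ for every $V$. As $L^2(\pi)$ has finite dimension, $W_n\to\infty$. This proves (a).

A map preserving the strictly positive measure $\pi$ is onto, hence a permutation. Conversely, if all the maps are permutations, then $\pi$ is uniform and is preserved. In that case the commutator subgroup fixes every eigenfunction, so if it is transitive all eigenfunctions are constant. If it is not transitive, the maps act as commuting unitaries on the nonzero space of mean-zero functions constant on its orbits. A joint eigenvector has constant modulus by irreducibility, and so gives a nonconstant eigenfunction. Theorem 1 now yields (b) and (c).

For (d), assume $\pi(V)=0$. Condition $(G)$ holds by Remark 2. Let $u$ be real and bounded with $\mu(u)=0$. For small real $t$, let $\mathbf Q_t$ and $\pi_t$ be the kernel and invariant law obtained from $\mu_t=(1+tu)\mu$. In the notation of Proposition 2,
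$$\pi_t(V)=\lim_n\int A_nV\,d\mu_t^n=\sum_j\sum_k\binom jkt^k\langle\Delta_{jk},u^{\otimes k}\rangle=\sum_kt^k\langle h_k,u^{\otimes k}\rangle.\tag{18}$$
The rearrangement is valid for small $t$: by the Cauchy–Schwarz inequality, the absolute values in the $j$th inner sum add up to at most $(1+t^2\|u\|^2)^{j/2}\|\Delta_j\|$.

The entries of $\pi_t$ are proportional to the principal minors of order $m-1$ of $I-\mathbf Q_t$. So $\pi_t(V)=p(t)/q(t)$ for polynomials with $\deg p\le m-1$ and $q(0)\ne0$. If $h_1=\dots=h_{m-1}=0$, then $p\equiv0$, and hence $\langle h_k,u^{\otimes k}\rangle=0$ for all $k$ and $u$. By polarization all $h_k$ vanish. Theorem 2 completes the proof. □

We return to the perfect sample of random size $N!$.

**Corollary 2.** *Fix an IFS whose kernel $\mathbf Q$ is Doeblin, the map $g$, and a bounded real $V$. As $\alpha\downarrow0$, the variance of $\hat\lambda$ in (2) converges to the right side of (16) with $x=\partial$. If $V$ also satisfies $(G)$, and $h_1$ is given by (7) for $V-\pi(V)$, then*
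$$\operatorname{Var}\hat\lambda=\|h_1\|^2\,\alpha\log(1/\alpha)+O(\alpha).$$

**Remark 5.** The event $N=1$ alone gives $\operatorname{Var}\hat\lambda\ge\alpha\operatorname{Var}_\nu V$. Thus, unless $V$ is $\nu$-a.e. constant, the variance of $\hat\lambda$ is at least of order $1/EN$, even when $W_n=n!$.

*Proof of Corollary 2.* Adjoining $\partial$ preserves the Doeblin property. We have
$$\operatorname{Var}\hat\lambda=\sum_{n\ge1}\alpha(1-\alpha)^{n-1}E\big(L_n^\partial V-\pi(V)\big)^2-\big(E\hat\lambda-\pi(V)\big)^2.$$
The last term is $O(\alpha^2)$, because $EL_n^\partial V=\nu\mathbf Q^{n-1}V$ tends to $\pi(V)$ exponentially fast. The first claim now follows from (16) and Abel's theorem. Under $(G)$, estimates (6) and (9) give
$$E(L_n^\partial V-\pi(V))^2=\|h_1\|^2/n+O(n^{-3/2}),$$
and summing proves the second. □

## 5. EXAMPLES

**Example 1.** We verify (3). Let $X=S=\mathbb R/\mathbb Z$ with Lebesgue measure, and let $f_s(x)=s+bx$. The sample points are
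$$b^n\xi+\sum_{i=1}^nb^{i-1}U_{\sigma(i)}.$$
For $b=0$ they are $U_1,\dots,U_n$, repeated equally often, so $W_n=n$.

For $b\ne0$, these integer linear forms have the same nonzero coefficient of $\xi$. Any two are therefore identical or linearly independent. In the latter case their values are independent and uniform, as one sees from Fourier coefficients. Each form occurs equally often, so $W_n$ is the number of distinct forms. This is $1$ for $b=1$, $\binom n{\lfloor n/2\rfloor}$ for $b=-1$, and $n!$ for $b=2$.

**Example 2.** The obstruction occurs for the quantile representation used in [2]. On $\{0,1,2,3\}$ let
$$\mathbf Q=\frac12\begin{pmatrix}1&0&0&1\\0&1&1&0\\1&0&0&1\\0&1&1&0\end{pmatrix}.$$
Every row of $\mathbf Q^2$ is uniform. The quantile maps send $(0,1,2,3)$ to $(0,1,0,1)$ for $s\le1/2$, and to $(3,2,3,2)$ otherwise. The first preserves parity and the second reverses it, so $(-1)^x$ is an eigenfunction. With $\nu=\mathbf Q(0,\cdot)$ and $g_s=f_s(0)$, all $N!$ points of the perfect sample have the same parity, for every $\alpha$.

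**Example 3.** Every exponent in Corollary 1(d) occurs. On $\{0,\dots,m-1\}$ apply $x\mapsto\min(x+1,m-1)$ with probability $p$, and the constant map $0$ otherwise. There is no nonconstant eigenfunction, and the invariant law satisfies $\pi_p\{x\ge i\}=p^i$ for $i\le m-1$. For $1\le k\le m-1$ put
$$V(x)=\sum_{i=0}^k\binom ki\Big(-\frac12\Big)^{k-i}\mathbf 1_{\{x\ge i\}}.$$
Then $\pi_p(V)=(p-\frac12)^k$. At $p=\frac12$, formula (18) shows that $h_k$ is the first nonzero term. Thus $e_n(V)$ has exact order $n^{-k}$.

**Example 4.** On infinite spaces, Theorem 4 admits no general rate and Corollary 1(a) fails. On $\{0,1\}^{\mathbb N}$ use the random map
$$x\mapsto(t_j+c_jx_j\bmod2)_j.$$
Here all the bits are independent, the $t_j$ are fair, and $P(c_j=0)=\delta_j$ with $0<\delta_j\downarrow0$. Each $\mathbf Q(x,\cdot)$ is the uniform product measure $\pi$.

On any finite set of coordinates the map is constant with positive probability. So $e_n(V)\to0$ for cylinder functions, by Remark 2 and Theorem 2. By density this holds for all $V\in L^2(\pi)$, and $\mathbb G$ is trivial.

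On the other hand, $\varphi_j(x)=(-1)^{x_j}$ satisfies $e_n(\varphi_j)\ge(1-\delta_j)^n$. Hence $W_n\equiv1$. The variables $L_n\varphi_j$ are independent and centred, so the continuous function $V=\sum_j2^{-j}\varphi_j$ has
$$e_n(V)\ge\sum_j4^{-j}(1-\delta_j)^n.$$
If $\delta_j$ decreases fast enough, this eventually exceeds any prescribed sequence tending to zero.

**Example 5.** Hypothesis $(H)$ cannot be replaced by convergence of $\mathbf Q^nV$ in $L^2(\pi)$. On the circle with Lebesgue measure, apply $x\mapsto2x$ or $x\mapsto3x$ with equal probabilities. For a nontrivial character $V$ we have $\|\mathbf Q^nV\|^2=4^{-n}\binom{2n}n$, so $\mathbf Q^nV\to\pi(V)$ for every $V\in L^2(\pi)$. There is no nonconstant eigenfunction, because the doubling map is mixing. Yet the maps commute, so all $n!$ points coincide.
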